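# BEYOND ONE ANCHOR: OPTIMAL DEPENDENCE CERTIFICATES FROM ARBITRARY CONDITIONAL QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion sampler can bound the total correlation of a parallel step by clamping some positions, called anchors, and querying the conditionals of the others. The tightest such certificate is known, with computable brackets, when all queries clamp the same single position. We allow any number of anchors, any depth and any truncation. The tightest certificate is then a residual coupling with a support constraint, and a linear program brackets it to a width independent of the vocabulary size and the number of queries. Our main result shows that this width is optimal. For $m$ positions, $k\ge3$ anchors and depth $d\ge1$, the infimum of the widths attainable in polynomial time is exactly

$$\log_2\ \max_{1\le s\le d+1}\left[\binom ks+(m-k)\binom k{s-1}\right]$$

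bits, unless P = NP. For two anchors and three positions it is exactly $\log_2 3$. The lower bound holds even on queries that determine the total correlation almost exactly. We also extend the bracket to incoherent outputs, give an exact formula for trees of queries, and show that trees can require exponentially more queries than overlapping families.

## 1 INTRODUCTION

Masked diffusion language models gain speed by revealing several tokens after one forward pass (Nie et al., 2025). When these tokens are drawn independently from exact marginals, the divergence from the target is their total correlation (Ben-Hamu et al., 2025). A dependence certificate is an upper bound on this quantity that holds for every joint law compatible with what the sampler has seen.

Anonymous (2026, Prop. 10 and Cor. 11) determines the tightest certificate when one anchor is clamped to some of its values. It is a combination of minimum-entropy couplings (MECs) and can be bracketed within about 1.22 bits. The approximation scheme of Wang (2026) reduces this width to any fixed $\varepsilon$. With one anchor, therefore, all significant slack is due to missing information, and the natural remedy is to query more positions. The clamped events then overlap, and the reduction to separate couplings fails. We ask what such queries certify, and how much of it can be computed (Table 1).

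Table 1: Infimum of the bracket widths attainable in polynomial time. The last four rows assume P ≠ NP and fixed $m\ge3$.

| Queries | Tightest certificate | Width (bits) | Results |
|---|---|---|---|
| one anchor | residual MECs | 0 | Anonymous (2026), Wang (2026) |
| any tree, or $m=2$ | residual MECs | 0 | Prop. 8, using Wang (2026) |
| two anchors, $m=3$ | constrained residual coupling | $\log_2 3$ | Thms. 3, 6 |
| all anchors, depth one | same | $\log_2\binom m2$ | Thms. 3, 6 |
| $k\ge3$ anchors, depth $d$ | same | $\log_2\Delta(m,k,d)$, see (3) | Thms. 3, 6 |
| unrestricted | same | $\log_2\binom m{\lfloor m/2\rfloor}$ | Thms. 3, 6 |

We make three contributions.

- **Certificates from arbitrary transcripts** (Section 3). We characterize the tightest certificate and bracket it by linear programming. A variant applies when the outputs are not the conditionals of any joint law.
- **The optimal width: main result** (Section 4). We prove a matching NP-hardness bound, with no loss in the constant.
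- **Trees of queries** (Section 5). The one-anchor formula extends to all trees, with no accumulation of error over levels. Trees can nevertheless be exponentially less efficient than overlapping queries.

**Relation to prior work.** The notion of a tightest certificate and the residual construction come from Anonymous (2026). For MECs, NP-hardness is due to Kovačević et al. (2015), the constants 0.53 and 1.22 to Compton et al. (2023), and approximation schemes to Compton (2025) and Wang (2026). These results concern one-dimensional marginals, and Theorem 6 shows that the schemes cannot extend to overlapping queries unless P = NP. De Loera & Onn (2006) represent every rational polytope by three-way tables with prescribed line sums. A sharp entropy gap additionally requires control of the entries that carry almost all of the mass, which our construction provides. Appendix D credits the techniques that we use.

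## 2 Setup and the overlap of a transcript

Fix a prompt, a state and a reveal set $S=\{1,\dots,m\}$. Let $P$ be the target law of $X=(X_i)_{i\in S}$ on $\mathcal V^S$, where $|\mathcal V|\ge2$. Logarithms are to base 2. With $h_S=\sum_iH(P_i)$, the total correlation is $\mathrm{TC}(P)=h_S-H(P)$. A *cell* with *pattern* $B\subseteq S$ is a set $\{x\in\mathcal V^S:x_B=v\}$.

**Definition 1** (Transcript)**.** A *query* is a cell $c$ with pattern $A_c\ne S$ and $P(c)>0$. Its answer consists of the laws $P(X_i=\cdot\mid c)$, $i\notin A_c$. A *transcript* $\mathcal T$ is a set of $q$ queries with their answers. It contains the unclamped query $\mathcal V^S$, and each other query arises from a query of $\mathcal T$ by clamping one more position. Its *anchors* are the positions in $\bigcup_cA_c$, and its *depth* is $\max_c|A_c|$.

Any family of queries of depth $d$ becomes a transcript after at most $d$ further passes per query. A law is *consistent* with $\mathcal T$ if it gives the same answers. Such a law would also have led an adaptive procedure to the same queries, so the tightest certificate is

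$$\beta^\star(\mathcal T)=\max\{\mathrm{TC}(Q):Q\text{ is consistent with }\mathcal T\}.$$

A *bracket* is a pair of rationals $L\le\beta^\star\le U$. Its *width* is $U-L$, and $U$ is a valid certificate. In complexity statements, the answers are explicit rational vectors.

The *observed cells* are $\mathcal V^S$ and the cells $c\cap\{x_i=v\}$, where $c$ is a query, $i\notin A_c$ and $v\in\mathcal V$. Every query is an observed cell. By induction on depth, the answers determine the probability of every observed cell. A law is consistent if and only if it gives the observed cells these probabilities.

**Definition 2** (Overlap and residual laws)**.** The *overlap* $\omega$ of $\mathcal T$ is the size of a largest antichain, under inclusion, among the nonempty patterns of observed cells. Partition these patterns into $\omega$ chains (Dilworth, 1950). Let $\mathcal C_l$ consist of $\mathcal V^S$ and the observed cells with patterns in the $l$-th chain; any two of them are nested or disjoint. The *children* of $C\in\mathcal C_l$ are the maximal members of $\mathcal C_l$ strictly inside $C$. Let $Y_l(x)$ be the smallest member of $\mathcal C_l$ containing $x$, and put

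$$r_l(C)=P(Y_l=C)=P(C)-\sum_{C'\text{ child of }C}P(C').$$

The last expression shows that the *residual laws* $r_l$ are computable from the transcript.

## 3 What an arbitrary transcript can certify

**Theorem 3** (Tightest certificate and a computable bracket)**.** *Let $\mathcal T$ have $q$ queries, $k$ anchors and overlap $\omega$, and write $Y=(Y_1,\dots,Y_\omega)$.*

*(i) A law is consistent if and only if it gives each $Y_l$ the law $r_l$, and*

$$\beta^\star=h_S-\min\{H(\pi):\pi\text{ couples }r_1,\dots,r_\omega\text{ and is supported on }Y(\mathcal V^S)\}.\tag{1}$$

*(ii) Put $u(x)=\min_lr_l(Y_l(x))$, and let $\Lambda$ be the minimum of the linear function $\sum_xQ(x)\log(1/u(x))$ over consistent laws $Q$. Then*

$$h_S-\Lambda-\log\omega\ \le\ \beta^\star\ \le\ h_S-\Lambda.\tag{2}$$

*(iii) A bracket of width at most $\log\omega+\varepsilon$ is computable in time polynomial in the input length, $q^k$ and $\log(1/\varepsilon)$.*

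For a bounded number of anchors, the running time is polynomial even when $m$ grows. The overlap depends only on which positions are clamped together, and it has the following bound.

**Proposition 4** (Largest overlap)**.** *A transcript with at most $k$ anchors and depth at most $d$ satisfies $\omega\le\Delta(m,k,d)$, where*

$$\Delta(m,k,d)=\max_{1\le s\le d+1}\nu_s,\qquad \nu_s=\binom ks+(m-k)\binom k{s-1}.\tag{3}$$

The outputs of a learned denoiser need not be consistent with any law (Anonymous, 2026, Section 6.2). The same method then bounds the commit error under a calibration tolerance.

**Corollary 5** (Incoherent outputs)**.** *Replace the answers of a transcript of depth $d$ by arbitrary positive probability vectors $\widehat P_{i|c}$, writing $\widehat P_i$ for the unclamped ones. For rational $\lambda\ge1$, let $\mathcal P_\lambda$ be the set of laws whose queried conditionals are entrywise within a factor $\lambda$ of these vectors. Suppose that $\mathcal P_\lambda\neq\emptyset$, and put $\rho=\lambda^{2(d+1)}$. For fixed $m$, the quantity $\max_{Q\in\mathcal P_\lambda}\mathrm{KL}(Q\,\|\bigotimes_i\widehat P_i)$ can be bracketed in polynomial time to width*

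$$\log\omega+\log\big(\rho+(d+1)(\rho-\rho^{-1})\big)+\varepsilon.$$

At $\lambda=1$, this quantity is $\beta^\star$ and the second term vanishes.

## 4 The optimal bracket width

For one anchor, $\log\omega$ is far from the best width. With three anchors, or with two anchors on three positions, it cannot be improved in the worst case.

**Theorem 6** (Main result)**.** *Fix $d\ge1$ and either $3\le k\le m$ or $(m,k)=(3,2)$. Put $\Delta=\Delta(m,k,d)$ and fix $0<\varepsilon<1/2$. Consider transcripts on $m$ positions with at most $k$ anchors and depth at most $d$.*

*(i) A bracket of width at most $\log\Delta+\varepsilon$ is computable in polynomial time.*

*(ii) Given a transcript and a rational $\tau$, it is NP-hard to distinguish the following cases, even if all answers are strictly positive:*

- *(a) every consistent law has total correlation in $[\tau-\varepsilon,\tau]$;*
- *(b) some consistent law has total correlation at least $\tau+\log\Delta-\varepsilon$.*

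*Consequently, unless P = NP, every polynomial-time certificate exceeds $\beta^\star$ by more than $\log\Delta-2\varepsilon$ on some transcript of type (a), and the infimum of the widths attainable in polynomial time is exactly $\log\Delta$.*

In case (a), the missing-information slack $\beta^\star-\mathrm{TC}(P)$ is at most $\varepsilon$. The slack of an efficient certificate can thus be almost entirely computational, which reverses the situation for one anchor.

The proof reduces the problem to $\Delta$-dimensional arrays with prescribed line sums. Its central object is a block of $\Delta$ disjoint sets of equal size whose line sums differ only on a small boundary. Nevertheless, every mixture of these sets is the only nonnegative array with its line sums (Lemma 12). The boundary therefore decides whether the block is concentrated on one set or spread over all $\Delta$, a difference of $\log\Delta$ bits. Arbitrary linear constraints can be imposed on the boundaries using a vanishing fraction of the mass (Lemma 13), and we use them to encode Label Cover.

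The same proof settles the corresponding question for multiway tables.

**Corollary 7** (Minimum entropy under higher-order marginals)**.** *Fix $2\le s<m$ and $\varepsilon>0$. Given all $s$-wise marginals of a law on $\mathcal V^m$, the least entropy of a law with these marginals can be bracketed to width $\log\binom ms+\varepsilon$ in polynomial time. Attaining width $\log\binom ms-\varepsilon$ is NP-hard.*

## 5 Trees of queries

A transcript is a *tree* if its queries form a tree rooted at $\mathcal V^S$ in which the children of each node clamp one common further position to distinct values. This position may depend on the node. Let $E_c$ be the query $c$ minus its children. Put $w_c=P(E_c)$ and, when $w_c>0$, $\widetilde P_{c,i}=P(X_i=\cdot\mid E_c)$. Let $\kappa_1=0$, $\kappa_2=(\log e)/e$ and $\kappa_j=(1+\log e)/2$ for $j\ge3$.

**Proposition 8** (Trees and pairs)**.** *A tree determines $w$ and the laws $\widetilde P_{c,i}$, and*

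$$\beta^\star=h_S-H(w)-\sum_{c:\,w_c>0}w_c\,H_{\mathrm{MEC}}\big((\widetilde P_{c,i})_{i\notin A_c}\big).\tag{4}$$

*Up to arbitrarily small rounding error, the greedy and profile bounds bracket $\beta^\star$ to width $\sum_cw_c\kappa_{m-|A_c|}\le\kappa_m$. Every fixed positive width is attainable in polynomial time. For $m=2$, every transcript has a formula of the same form, and every fixed positive width is again attainable.*

For a tree of depth one, this recovers Proposition 10 of Anonymous (2026) and the width $(1-r)\kappa_{m-1}+r\kappa_m$ of its Corollary 11, where $r$ is the unqueried mass. Restricting a sampler to trees avoids Theorem 6, but it can cost exponentially many queries.

**Proposition 9** (Overlap can save exponentially many queries)**.** *For every $n$, there is a law $P$ on $n+1$ positions for which a transcript of depth one with $2n+1$ queries has $\beta^\star=\mathrm{TC}(P)$, whereas every tree with $q$ queries has*

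$$\beta^\star-\mathrm{TC}(P)\ \ge\ 1-\frac{\log(q+1)}n-\frac q{n2^{n-1}}.$$

## 6 Limitations and conclusion

One case remains open. For exactly two anchors and $m\ge4$, we know only that the optimal width lies between $\log3$, by padding with constant positions, and $\log(2m-3)$. Our lower bound lets the vocabulary and the threshold $\tau$ grow, so it does not address a fixed small budget. It concerns worst-case certificates and does not apply to sampling estimators such as that of Asadov et al. (2026). The algorithm uses the ellipsoid method, and we report no experiments.

The tightest certificate from any transcript is a constrained residual coupling. For trees it can be computed to any fixed accuracy. For three or more anchors, the worst-case loss from efficient computation is exactly the logarithm of the largest possible overlap, unless P ≠ NP fails.

# A Proofs for Section 3

## A.1 Proof of Theorem 3

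**Lemma 10** (Entropy of a vertex)**.** *Let $Y_1,\dots,Y_\omega$ be maps on a finite set, and let $Q$ be a vertex of the polytope of laws that give each $Y_l$ a prescribed law. Let $\bar r_l(C)\ge Q(Y_l=C)$ for all $l$ and $C$, and put $\bar u(x)=\min_l\bar r_l(Y_l(x))$. Then*

$$\sum_{x:\,Q(x)>0}Q(x)\log\frac{\bar u(x)}{Q(x)}\le\log\sum_{l,C}\bar r_l(C).$$

*Proof.* The polytope is defined by nonnegativity and one equation for each pair $(l,C)$; normalization is implied. Column $x$ has a one in the rows $(l,Y_l(x))$ and zeros elsewhere. At a vertex, the columns in the support are linearly independent, so some choice of rows turns them into a nonsingular square matrix. A nonzero term of its determinant assigns a distinct row $(l,Y_l(x))$ to each $x$ in the support. Hence $\sum_{x:Q(x)>0}\bar u(x)\le\sum_{l,C}\bar r_l(C)$. Jensen's inequality completes the proof. □

*Proof of Theorem 3.* (i) The event $\{Y_l=C\}$ is $C$ minus its pairwise disjoint children. Conversely, $C$ is the disjoint union of the events $\{Y_l=C'\}$ over the members $C'\subseteq C$ of $\mathcal C_l$. Prescribing the law of $Y_l$ is therefore equivalent to prescribing the masses of the cells of $\mathcal C_l$. Every observed cell belongs to some $\mathcal C_l$, which gives the first claim.

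All cells with pattern $\{i\}$ are observed. If this pattern lies in chain $l$, then $Y_l(x)$ determines $x_i$. Thus $Y$ is injective and preserves entropy. All consistent laws have the marginals $P_i$, and (1) follows.

(ii) Every consistent $Q$ satisfies $Q(x)\le u(x)$, so $H(Q)\ge\Lambda$. Let $Q^\circ$ be a vertex attaining $\Lambda$. Lemma 10 with $\bar r_l=r_l$ gives $H(Q^\circ)\le\Lambda+\log\omega$.

(iii) There are at most $qm$ nonempty observed patterns, and a minimum chain partition is found by bipartite matching. For $r_l(C)>0$, round $\log(1/r_l(C))$ down by at most $\varepsilon/2$ to a rational $b_{l,C}$. Give each $x$ with $u(x)>0$ the cost $\max_lb_{l,Y_l(x)}$. If $Q^\circ$ is a vertex of least expected cost $\widetilde\Lambda$, the argument for (ii) gives

$$\mathrm{TC}(Q^\circ)\le\beta^\star\le h_S-\widetilde\Lambda\le\mathrm{TC}(Q^\circ)+\log\omega+\varepsilon/2.$$

Rounding outward yields the bracket.

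It remains to find $Q^\circ$ without listing $\mathcal V^S$. The dual program has polynomially many variables $\alpha_{l,C}$ and the constraints

$$\sum_l\alpha_{l,Y_l(x)}\le\max_lb_{l,Y_l(x)}\qquad\text{for all }x\text{ with }u(x)>0.\tag{5}$$

Define the *type* of $x$ by replacing $x_i$ with a blank whenever no query clamps position $i$ to the value $x_i$. There are at most $q^k$ types. The points of one type form a product set and lie in the same queries. On this set, $Y_l(x)$ is either constantly $\mathcal V^S$ or the cell obtained from a fixed query by clamping a fixed position $i$ to $x_i$. It therefore depends on at most one coordinate.

Fix a type and a value $t$ among the $b_{l,C}$. The conditions $r_l(Y_l(x))>0$ and $b_{l,Y_l(x)}\le t$ for all $l$ define a product set. On it, the left side of (5) is a sum of functions of single coordinates and can be maximized coordinatewise. Some constraint is violated if and only if one of these maxima exceeds its $t$, and the maximizer then violates (5).

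With this separation oracle, the ellipsoid method solves the dual and produces polynomially many constraints that determine its optimum (Grötschel et al., 1988, Ch. 6). An optimal vertex of the primal restricted to the corresponding columns is an optimal vertex of the full primal. □

## A.2 Proofs of Proposition 4 and Corollary 5

*Proof of Proposition 4.* Enlarge the set of anchors to size $k$. An observed pattern has at most $d+1$ positions, of which at most one is not an anchor. There are $\nu_s$ sets of size $s$ with at most one non-anchor.

For $1\le s\le\min\{k+1,m\}$, put $t_s=(m-k)\binom k{s-1}/\nu_s$. This sequence is nondecreasing, because $\binom k{s-1}/\binom ks=s/(k-s+1)$ for $s\le k$, and $t_{k+1}=1$ if $k<m$. Independently choose a uniform ordering of the anchors, a uniform non-anchor if one exists, and a uniform $\xi\in[0,1)$. Let $Z_s$ consist of the first $s$ anchors if $\xi\ge t_s$. Otherwise let it consist of the first $s-1$ anchors and the non-anchor.

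The sets $Z_s$ form a chain, and $Z_s$ is uniform on the $\nu_s$ sets counted above. A chain meets an antichain $\mathcal B$ at most once, so $\sum_{B\in\mathcal B}1/\nu_{|B|}\le1$. Hence $|\mathcal B|\le\Delta(m,k,d)$. □

*Proof of Corollary 5.* The set $\mathcal P_\lambda$ is the polytope of laws satisfying

$$\lambda^{-1}\widehat P_{i|c}(v)\,Q(c)\le Q(c\cap\{x_i=v\})\le\lambda\widehat P_{i|c}(v)\,Q(c).$$

By induction, the mass of each observed cell is within a factor $\lambda^{d+1}$ of a fixed positive number. Any two members of $\mathcal P_\lambda$ thus agree on it within a factor $\rho$.

Compute $\bar r_l(C)=\max_{Q\in\mathcal P_\lambda}Q(Y_l=C)$ by linear programming. For a fixed $Q_0\in\mathcal P_\lambda$,

$$\bar r_l(C)\le\rho\,Q_0(Y_l=C)+(\rho-\rho^{-1})\sum_{C'\text{ child of }C}Q_0(C').$$

A chain has at most $d+1$ nonempty patterns, and cells of one pattern are disjoint. Hence $\sum_C\bar r_l(C)\le\rho+(d+1)(\rho-\rho^{-1})$.

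With $\bar u$ as in Lemma 10, the linear function $\Phi(Q)=\sum_xQ(x)\log\big(\bar u(x)/\prod_i\widehat P_i(x_i)\big)$ bounds $\mathrm{KL}(Q\|\bigotimes_i\widehat P_i)$ from above on $\mathcal P_\lambda$. Take a maximizer of $\Phi$. All laws that agree with it on the law of each $Y_l$ belong to $\mathcal P_\lambda$, so some vertex $Q^\circ$ of the polytope of these laws also maximizes $\Phi$. Lemma 10 bounds $\Phi(Q^\circ)-\mathrm{KL}(Q^\circ\|\bigotimes_i\widehat P_i)$ by $\log\sum_{l,C}\bar r_l(C)$. Rounding the logarithms adds at most $\varepsilon$. □

# B Proofs for Section 4

Fix $k$ anchors and an integer $s$ such that $2\le s<k$ or $(m,k,s)=(3,2,2)$. In this appendix $\Delta=\nu_s\ge3$, and $B_1,\dots,B_\Delta$ are the sets of $s$ positions with at most one non-anchor.

For Theorem 6, we choose such an $s\le d+1$ that attains the maximum in (3). This is possible for $k\ge3$, since $\nu_1$, $\nu_k$ and $\nu_{k+1}$ are all at most $\nu_2$. For $(m,k)=(3,2)$, the maximum is $\nu_2=3$.

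A *grid* is a product $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_\Delta$ of disjoint finite sets of *symbols*. An *array* is a real function on a grid, extended by zero when symbols are added, and $\delta_g$ is the indicator of the point $g$. A *line* in direction $j$ is obtained by fixing all coordinates except the $j$-th. Let $\partial_jF$ be the vector of sums of $F$ over these lines. Put

$$\partial F=(\partial_jF)_j,\qquad\|\partial F\|_1=\sum_j\|\partial_jF\|_1,\qquad\mathrm{Sol}(A)=\{F\ge0:\partial F=\partial A\}.$$

Since $\Delta\ge3$, the line sums determine all two-coordinate marginals. This gives the following *pair rule*: if $F\in\mathrm{Sol}(A)$ and $F(g)>0$, then any two symbols of $g$ occur together in some point of the support of $A$.

## B.1 From line sums to queries

**Lemma 11.** *(a) For any law $P$, query all cells of positive probability whose pattern is a set of at most $s-1$ anchors. The laws consistent with this transcript are exactly those with the same marginals as $P$ on $B_1,\dots,B_\Delta$.*

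*(b) For every grid $\mathcal G$ and vocabulary of size $|\mathcal G|$, there is an explicit injection $\phi:\mathcal G\to\mathcal V^S$ with the following property. Let $A\ge0$ be a nonzero array and $P$ the image of $A/\|A\|_1$. The laws with the same marginals as $P$ on $B_1,\dots,B_\Delta$ are exactly the images of $F/\|A\|_1$, $F\in\mathrm{Sol}(A)$.*

*Proof.* Since $s\le k$, every set of at most $s$ positions with at most one non-anchor lies in some $B_j$.

(a) Every observed pattern lies in some $B_j$, so agreement on the $B_j$ implies consistency. Conversely, each $B_j$ consists of $s-1$ anchors and one further position. The queried cells on these anchors have total mass one, so the transcript determines the marginal on $B_j$.

(b) Let $\phi(g)_i$ encode the tuple $(g_j)_{j:\,i\notin B_j}$. Every coordinate $g_j$ is stored at some position, so $\phi$ is injective. For $j'\ne j$, the set $B_j\setminus B_{j'}$ is nonempty. Hence $\phi(g)_{B_j}$ and $(g_{j'})_{j'\ne j}$ determine each other. For laws on $\phi(\mathcal G)$, fixing the marginal on $B_j$ is thus the same as fixing $\partial_j$.

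It remains to show that a law with the prescribed marginals is supported on $\phi(\mathcal G)$. Each position almost surely holds a valid tuple, and the copies of $g_j$ are held by the positions outside $B_j$. If $s<k$, these include an anchor $a$. Every pair $\{a,i\}$ has the same law as under $P$, so all copies agree with that of $a$ almost surely. If $(m,k,s)=(3,2,2)$, there is only one copy. □

## B.2 A block controlled by its boundary

For an integer $n\ge2$, a *block* is a grid in which each $\mathcal G_j$ is a copy of $\{-\Delta n,\dots,\Delta n\}^\Delta$. Each coordinate $g_j$ is thus an integer vector. With $\mathbf e_1,\dots,\mathbf e_\Delta$ the unit vectors, put

$$T_\ell=\big\{g:\ g_1,\dots,g_{\Delta-1}\in\{1,\dots,n\}^\Delta,\ \ g_1+\dots+g_\Delta=\mathbf e_\ell\big\},\qquad1\le\ell\le\Delta.$$

These sets are disjoint and have size $M=n^{\Delta(\Delta-1)}$.

**Lemma 12** (Small boundary and uniqueness)**.** *(a) $\|\partial_j(\mathbf 1_{T_\ell}-\mathbf 1_{T_{\ell'}})\|_1\le4M/n$ for all $j,\ell,\ell'$.*

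*(b) Let $\mu\in\mathbb R^\Delta$ and $F^\mu=\sum_\ell\mu_\ell\mathbf 1_{T_\ell}$. If $F\ge0$ is an array on the block with $\partial F=\partial F^\mu$, then $F=F^\mu$.*

*Proof.* (a) Adding $\mathbf e_{\ell'}-\mathbf e_\ell$ to $g_j$ moves a point along its line in direction $j$. This matches the points of $T_\ell$ with those of $T_{\ell'}$, except for at most $2M/n$ points of each set.

(b) For $v\in\mathbb Z^\Delta$, let

$$\psi(v)=\sum_\ell v_\ell(v_\ell-1)+\Big(\sum_\ell v_\ell-1\Big)^2.$$

Then $\psi\ge0$, with equality exactly at the unit vectors. As $\psi$ is quadratic, $\psi(g_1+\dots+g_\Delta)$ is a sum of functions of at most two coordinates $g_j$. Its sum against $F$ therefore equals its sum against $F^\mu$, which is zero. Since $F\ge0$, the array $D=F-F^\mu$ is supported on points whose coordinates add up to a unit vector.

For a matrix $z=(z_{j,b})\in(0,\infty)^{\Delta\times\Delta}$, define the Laurent polynomials

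$$D_\ell(z)=\sum_{g:\ g_1+\dots+g_\Delta=\mathbf e_\ell}D(g)\prod_{i,b}z_{i,b}^{\,g_{i,b}}.$$

Fix $j$. The monomial $\prod_{i,b}(z_{i,b}/z_{j,b})^{g_{i,b}}$ does not depend on $g_j$, so $\partial_jD=0$ gives

$$0=\sum_gD(g)\prod_{i,b}(z_{i,b}/z_{j,b})^{g_{i,b}}=\sum_{\ell=1}^\Delta z_{j,\ell}^{-1}\,D_\ell(z).$$

As $j$ varies, these are $\Delta$ linear equations in the $\Delta$ values $D_\ell(z)$. Their matrix $(z_{j,\ell}^{-1})$ is nonsingular on a nonempty open set. Each $D_\ell$ vanishes on that set and is therefore the zero polynomial. Hence $D=0$. □

## B.3 Imposing linear constraints with little mass

**Lemma 13** (Boundary control)**.** *Let $A\ge0$ and $G_i$, $i\in I$, be integer arrays on a grid $\mathcal G$. Put $K=\sum_i\|\partial G_i\|_1$ and*

$$\mathcal F=\Big\{F\ge0\text{ on }\mathcal G:\ \partial F=\partial\Big(A+\sum_iy_iG_i\Big)\text{ for some }y\in[-1,1]^I\Big\}.$$

*In time polynomial in the input length and $K$, one can add $O(K)$ symbols and construct an integer array $\bar A\ge0$ on the enlarged grid with the following property. Every element of either of the sets $\mathcal F$ and $\mathrm{Sol}(\bar A)$ is within $\ell_1$ distance $O(K)$ of an element of the other. The constants depend only on $\Delta$.*

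*Proof.* **Step 1: small arrays with the same line sums.** Fix a point $o\in\mathcal G$, and let $\Pi_j$ push an array forward under the map that sets coordinate $j$ to $o_j$. These operators commute and do not increase the $\ell_1$ norm. They satisfy $\partial_j\Pi_j=\partial_j$ and $\|\Pi_jG\|_1=\|\partial_jG\|_1$. Hence the integer array

$$W_i=G_i-\prod_j(\mathrm{Id}-\Pi_j)\,G_i$$

has $\partial W_i=\partial G_i$, and expanding the product gives $\|W_i\|_1\le2^\Delta\|\partial G_i\|_1$.

Discard the indices with $W_i=0$. Write $W_i=\sum_{e\in E_i}\chi_e\delta_{w_e}$, where $\chi_e=\pm1$, the points $w_e\in\mathcal G$ may repeat, and $|E_i|=\|W_i\|_1$. The disjoint union $E$ of the sets $E_i$ has size $O(K)$.

**Step 2: the construction.** A *ring* of length $L\ge2$ is an array

$$\Big(\sum_{l\in\mathbb Z/L\mathbb Z}\big(\delta_{(a_l,b_l)}-\delta_{(a_{l+1},b_l)}\big)\Big)\otimes\bigotimes_{j=3}^\Delta\big(\delta_{f_j^0}-\delta_{f_j^1}\big),$$

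where all the named symbols are distinct. A line meets its support in no points or in two points of opposite sign. The ring therefore has zero line sums. Its support is connected by lines, so every array on that support with zero line sums is a multiple of the ring.

Let $p$ and $w$ be points with no common symbol. A *link* from $p$ to $w$ is a ring of length 3 with value $-1$ at $p$ and $+1$ at $w$, whose two remaining symbols are new. To obtain one, name the symbols so that $w=(a_1,b_1,f^0)$. Take $p=(a_2,b_2,f^1)$ if $\Delta$ is odd and $p=(a_3,b_2,f^1)$ if $\Delta$ is even. We call $p$ and $w$ its *ends* and its other points *interior*.

For each $i$, take a *variable ring* $R_i$ of length $|E_i|+1$ on new symbols. Choose distinct *ports* $p_e$, $e\in E_i$, with $R_i(p_e)=\chi_e$. Points of both signs remain that are not ports. For each $e\in E$, take a point $c_e$ on new symbols, a link $\gamma_e$ from $p_e$ to $c_e$, and a link $\gamma'_e$ from $c_e$ to $w_e$.

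The *pieces* are $\mathcal G$ and the supports of all these rings. Let $\Omega$ be their union, so that $|\Omega\setminus\mathcal G|=O(K)$. The construction has the following property.

> (∗) The symbols that a ring shares with any one other piece all belong to a single point of the ring. For a link, this point is an end.

In particular, an interior point of a link lies in no other piece. Define $\bar A$ to be $A$ on $\mathcal G$, zero at the ports and at the points $c_e$, one on the rest of $\Omega$, and zero outside $\Omega$.

**Step 3: from $\mathcal F$ to $\mathrm{Sol}(\bar A)$.** Given $F\in\mathcal F$ with parameter $y$, put

$$\bar F=\bar A+\Big(F-A-\sum_iy_iW_i\Big)+\sum_iy_i\Big(R_i+\sum_{e\in E_i}\chi_e(\gamma_e+\gamma'_e)\Big).$$

Then $\partial\bar F=\partial\bar A$. The array $\bar F$ equals $F$ on $\mathcal G$, vanishes at every $p_e$ and $c_e$, and takes values in $[0,2]$ on the rest of $\Omega$. Thus $\bar F\in\mathrm{Sol}(\bar A)$ and $\|\bar F-F\|_1=O(K)$.

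**Step 4: every $\bar F\in\mathrm{Sol}(\bar A)$ is supported on $\Omega$.** Let $\bar F(g)>0$. By the pair rule, any two symbols of $g$ occur together in a point of some piece. We first show that all symbols of $g$ belong to one piece.

- Suppose that $g$ contains one of the two new symbols of a link. That symbol occurs in no other piece, so all symbols of $g$ belong to this link.
- Otherwise, suppose that $g$ contains a symbol of some $c_e$. Then all its symbols come from $p_e$, $c_e$ and $w_e$. No piece contains symbols of both $p_e$ and $w_e$, so they all belong to $\gamma_e$ or all belong to $\gamma'_e$.
- Otherwise, all symbols come from $\mathcal G$ and the variable rings. No piece contains symbols from two of these, so all come from the same one.

If the piece is $\mathcal G$, then $g\in\mathcal G$. If it is a ring, the pair rule and (∗) show that $(g_1,g_2)$ occurs in a point of that ring. The product form of the ring then places $g$ in its support.

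**Step 5: from $\mathrm{Sol}(\bar A)$ to $\mathcal F$.** The array $D=\bar F-\bar A$ is supported on $\Omega$ and has zero line sums. Consider a line through two interior points of a link. If it met another piece, its $\Delta-1$ fixed symbols would belong to an end by (∗). It would then contain three points of the link, which is impossible. Hence $D$ takes opposite values at the two points.

The interior of a link is connected by such lines. Indeed, each choice of the last $\Delta-2$ symbols gives a hexagon, and the two ends lie in different hexagons. The interior points of each hexagon are therefore connected, and a pair $(g_1,g_2)$ of the link used by neither end connects all the hexagons.

It follows that $D=z_e\gamma_e$ on the interior of $\gamma_e$ and $D=z'_e\gamma'_e$ on the interior of $\gamma'_e$, for some reals $z_e,z'_e$. Each interior contains both signs, and $\bar A=1$ there, so $\bar F\ge0$ gives $|z_e|,|z'_e|\le1$.

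The array $D'=D-\sum_e(z_e\gamma_e+z'_e\gamma'_e)$ has zero line sums. It is supported on $\mathcal G$, the variable rings and the points $c_e$. These have disjoint sets of symbols, so no line meets two of them. Consequently $D'(c_e)=0$, $D'=y_iR_i$ on the $i$-th variable ring for some $y_i$, and $\partial(D'|_{\mathcal G})=0$.

Nonnegativity at the points of $R_i$ that are not ports gives $|y_i|\le1$. For $e\in E_i$, nonnegativity at $p_e$ and $c_e$ gives $\chi_ey_i\ge z_e\ge z'_e$. Therefore

$$F:=\bar F|_{\mathcal G}+\sum_i\sum_{e\in E_i}(\chi_ey_i-z'_e)\,\delta_{w_e}=A+D'|_{\mathcal G}+\sum_iy_iW_i$$

is nonnegative and belongs to $\mathcal F$. The added terms have mass at most $2|E|$, and $\bar F\le2$ on $\Omega\setminus\mathcal G$. Hence $\|F-\bar F\|_1=O(K)$. □

## B.4 Proofs of Theorem 6 and Corollary 7

We use three published results.

1. *Label Cover* (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph with a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge $(u,v)$. A labeling satisfies the edge if $\pi_{uv}$ sends the label of $u$ to that of $v$. For every $\eta>0$, there is a finite $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges.
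2. *Continuity of entropy* (Cover & Thomas, 2006, Thm. 17.3.3). Two laws on $N$ points at $\ell_1$ distance $t\le1/2$ differ in entropy by at most $t\log(N/t)$.
3. *Sensitivity of polyhedra* (Schrijver, 1986, Thm. 10.5). Let $Z$ be an integer matrix with $N$ columns whose subdeterminants are at most $\Gamma$ in absolute value. If $\{x:Zx\le b\}$ and $\{x:Zx\le b'\}$ are nonempty, every point of either is within $\ell_\infty$ distance $N\Gamma\|b-b'\|_\infty$ of the other.

*Proof of Theorem 6.* Part (i) follows from Theorem 3(iii) and Proposition 4.

For (ii), choose $\eta$ with $\log(1+\Delta\eta)\le\varepsilon/4$. Take a Label Cover instance with $n$ edges and no isolated vertices. By taking disjoint copies, we may assume that $n$ is large. Implied constants depend only on $m$ and $\varepsilon$.

**A linear system.** Call $y=(y_{v,\sigma})$ *feasible* if, for all vertices, labels and edges,

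$$y_{v,\sigma}\ge0,\qquad1-\sum_\sigma y_{v,\sigma}\ge0,\qquad y_{v,\pi_{uv}(\sigma)}-y_{u,\sigma}\ge0.\tag{6}$$

The vector $y=0$ is feasible. Let $\mathcal J$ be the set of pairs $t=((u,v),\theta)$ consisting of an edge and a map $\theta:\Sigma\to\{1,\dots,\Delta\}$, so that $|\mathcal J|=n\Delta^{|\Sigma|}$. Define

$$\mu_t^y=\tfrac1\Delta\mathbf 1+\sum_\sigma y_{u,\sigma}\big(\mathbf e_{\theta(\sigma)}-\tfrac1\Delta\mathbf 1\big)\in\mathbb R^\Delta.$$

For feasible $y$, this is a probability vector. Let $\bar H(y)$ be the average of $H(\mu_t^y)$ over $t\in\mathcal J$.

If the instance is satisfiable, the indicator $y$ of a satisfying labeling is feasible and has $\bar H(y)=0$.

Suppose instead that the instance has value at most $\eta$, and let $y$ be feasible. Label the vertices independently, giving $v$ the label $\sigma$ with probability at least $y_{v,\sigma}$. The edge $(u,v)$ is satisfied with probability at least

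$$\sum_\sigma y_{u,\sigma}\,y_{v,\pi_{uv}(\sigma)}\ge\sum_\sigma y_{u,\sigma}^2.$$

The right side therefore averages at most $\eta$ over the edges. For uniform $\theta$, the vectors $\mathbf e_{\theta(\sigma)}-\frac1\Delta\mathbf 1$ are independent, centered and of norm at most one. Hence $\|\mu^y_t\|_2^2$ averages at most $1/\Delta+\eta$ over $\mathcal J$. The inequality $H(\mu)\ge-\log\|\mu\|_2^2$ and Jensen's inequality give

$$\log\Delta-\varepsilon/4\le\bar H(y)\le\log\Delta\qquad\text{for every feasible }y.\tag{7}$$

**The array.** Take a block with parameter $n$ for each $t\in\mathcal J$, with sets $T_{t,\ell}$. Take a point $o_\zeta$ for each inequality $\zeta(y)\ge0$ in (6). Give all blocks and all these points disjoint symbols, and let $\mathcal G$ be the grid on all the symbols. Put

$$F_y=\Delta\sum_{t,\ell}\mu_t^y(\ell)\,\mathbf 1_{T_{t,\ell}}+\sum_\zeta\zeta(y)\,\delta_{o_\zeta}=A+\sum_{v,\sigma}y_{v,\sigma}G_{v,\sigma}.$$

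The second equality defines integer arrays $A=F_0\ge0$ and $G_{v,\sigma}$.

On a given block, at most $|\Sigma|$ of the arrays $G_{v,\sigma}$ are nonzero, and each has the form $\sum_\ell(\mathbf 1_{T_{t,\theta(\sigma)}}-\mathbf 1_{T_{t,\ell}})$. The system (6) has $O(n)$ nonzero coefficients. Lemma 12(a) thus gives

$$K=\sum_{v,\sigma}\|\partial G_{v,\sigma}\|_1=O(|\mathcal J|M/n+n)=O(M).$$

We claim that the set $\mathcal F$ of Lemma 13 is $\{F_y:y\text{ feasible}\}$. A feasible $y$ has entries in $[0,1]$ and satisfies $F_y\ge0$, which gives one inclusion. Conversely, let $F\ge0$ and $\partial F=\partial F_y$. By the pair rule, $F$ is supported on the blocks and the points $o_\zeta$. No line meets two of these. Hence $\zeta(y)=F(o_\zeta)\ge0$, so $y$ is feasible, and Lemma 12(b) gives $F=F_y$ on each block.

**The transcript and its entropies.** Apply Lemma 13 to obtain $\bar A$, and then Lemma 11 to obtain a law $P$ and a transcript. This takes polynomial time. The transcript has at most $k$ anchors and depth $s-1\le d$.

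For feasible $y$, the part of $F_y$ on the blocks has mass $\Delta|\mathcal J|M=\Theta(nM)$. After normalization, its entropy is $h_0+\bar H(y)$, where $h_0=\log(|\mathcal J|M)$. The points $o_\zeta$ carry mass $O(n)$, and the error in Lemma 13 is $O(M)$. Together they change the normalized array by $O(1/n)$ in $\ell_1$. The enlarged grid has $n^{O(1)}$ points, so the entropy changes by $O((\log n)/n)$.

Thus every consistent $Q$ satisfies

$$\mathrm{TC}(Q)=h_S-h_0-\bar H(y)+O\big((\log n)/n\big)\tag{8}$$

for some feasible $y$, and every feasible $y$ satisfies (8) for some consistent $Q$.

**Positive answers.** Replace $P$ by $(1-\xi)P+\xi\,\mathrm{Unif}(\mathcal V^S)$ and use the transcript of Lemma 11(a) for this law. The old and new sets of consistent laws are nonempty polytopes. They are defined by the same matrix, with $N=|\mathcal V|^m$ columns and entries in $\{0,\pm1\}$, and their right sides differ by at most $\xi$. Take $\xi=1/(nN^2N!)$, which has polynomial bit length. By the sensitivity bound, every point of either polytope is within $\ell_1$ distance $1/n$ of the other. Both statements about (8) therefore persist.

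**Conclusion.** Compute a rational $\tau$ within $1/n$ of $h_S-h_0-\log\Delta+\varepsilon/2$. For large $n$, (7) and (8) show that an instance of value at most $\eta$ gives case (a). A satisfiable instance has a feasible $y$ with $\bar H(y)=0$ and gives case (b). This proves (ii).

Every certificate is at least $\tau+\log\Delta-\varepsilon$ in case (b). If it were at most $\beta^\star+\log\Delta-2\varepsilon$ throughout case (a), it would be at most $\tau+\log\Delta-2\varepsilon$ there and would distinguish the two cases. The upper end of a bracket is a certificate and $\varepsilon$ is arbitrary, so the final claim follows. □

*Proof of Corollary 7.* Take $k=m$, so that $B_1,\dots,B_\Delta$ are all the sets of $s$ positions and $\Delta=\binom ms$. The proof of Theorem 3(ii), with $Y_j(x)=x_{B_j}$ and rounded costs, gives the upper bound by a linear program of polynomial size. The reduction above works for every $2\le s<k$, and by Lemma 11(a) it gives the lower bound. □

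# C Proofs for Section 5

*Proof of Proposition 8.* The sets $E_c$ are product sets that partition $\mathcal V^S$. For all $i$ and $v$, the mass of $E_c\cap\{x_i=v\}$ is that of $c\cap\{x_i=v\}$ minus the corresponding masses for the children of $c$. All of these are known. Conversely, $c$ is the disjoint union of the sets $E_{c'}$ over its subtree. A law is therefore consistent if and only if it agrees with $P$ on every set $E_c\cap\{x_i=v\}$.

Since $E_c$ is a product set, every coupling of the laws $\widetilde P_{c,i}$ is supported on it. The consistent laws are thus exactly the mixtures $\sum_cw_cQ_c$, where each $Q_c$ is an arbitrary such coupling. A mixture has entropy $H(w)+\sum_cw_cH(Q_c)$, and minimizing term by term gives (4).

For $j$ marginals, the profile entropy is a lower bound on $H_{\mathrm{MEC}}$, and the greedy coupling exceeds it by at most $\kappa_j$ (Compton et al., 2023, Thms. 3.4, 4.1 and 4.2). For any number of marginals, Wang (2026, Thm. 1.1) computes a coupling of entropy at most $H_{\mathrm{MEC}}+\varepsilon$ in time $2^{\widetilde O(\varepsilon^{-2})}$ times a polynomial in the input length. Averaging these guarantees with the weights $w_c$ gives both width bounds.

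For $m=2$, let $R_i$ be the set of values clamped at position $i$, and put $E=(\mathcal V\setminus R_1)\times(\mathcal V\setminus R_2)$. The transcript is equivalent to the mass of each point outside $E$ together with the row and column sums inside $E$. The same argument applies to the partition into $E$ and the remaining single points. □

*Proof of Proposition 9.* Let $X_1,\dots,X_n,Z$ be fair bits and let $J$ be uniform on $\{1,\dots,n\}$, all independent. Put $W=(J,(X_j)_{1\le j\le n,\,j\ne J})$, and let the remaining position be $X_0=(W,Z)$.

Clamping each of $X_1,\dots,X_n$ to each of its two values determines every pair law $(X_0,X_j)$. Given $X_0$, these laws force $X_J$ to be fair and all other bits to be constant. Hence $P$ is the only consistent law.

Now fix a tree with $q$ queries. Starting at the root, read the position on which the current node branches and move to the matching child, stopping if there is none. The walk stops at $c$ exactly on the event $E_c$.

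Let $\mathcal K$ be the set of bit positions read before the walk stops or first reaches a node that branches on $X_0$. This initial part of the walk has at most $q+1$ outcomes, and an outcome reached after $t$ reads has probability $2^{-t}$. Hence $\mathbb E|\mathcal K|$ is the entropy of the outcome and is at most $\log(q+1)$. Since $\mathcal K$ is independent of $J$, we have $\Pr(J\in\mathcal K)\le\log(q+1)/n$.

Let $\mathcal D$ be the set of values of $W$ that occur in a clamped value of $X_0$. Then $\Pr(W\in\mathcal D)\le q/(n2^{n-1})$. Let $G$ be the event that $J\notin\mathcal K$ and $W\notin\mathcal D$. Whether a position is read does not depend on its own value, so $G$ is determined by $W$. On $G$, the walk never reads $X_J$ and never passes a node that branches on $X_0$. The stopping node is then also determined by $W$.

Modify $X$ on $G$ by overwriting $X_J$ with $Z$. Given $W$, this preserves the stopping node and, on $G$, the marginal law of each position. By the proof of Proposition 8, the new law is consistent. Its entropy is $H(P)-\Pr(G)$, so $\beta^\star-\mathrm{TC}(P)\ge\Pr(G)$. A union bound completes the proof. □

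# D Background and related work

**The upper bound.** Bounding an atom by the smallest prescribed mass that contains it is the idea behind the profile and information-spectrum bounds (Compton et al., 2023; Shkel & Yadav, 2023). Matching arguments on the support of a vertex are standard in linear-programming rounding (Lenstra et al., 1990). Proposition 4 adapts the random-chain proof of Sperner's theorem (Lubell, 1966). Definition 2 applies the subtraction of Anonymous (2026) along each chain, so that nested queries do not add to the width.

**The lower bound.** The encoding in Lemma 11 is replicated secret sharing (Ito et al., 1987). The block of Lemma 12 was suggested by the two-state lattice gadgets of Holyer (1981). Its uniqueness proof combines two tools of discrete tomography: additive functions that force a support (Fishburn et al., 1991) and generating polynomials (Hajdu & Tijdeman, 2001). Obtaining exactly $\Delta$ states from $\Delta$ directions is what makes the constant sharp.

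Lemma 13 is a universality statement in the spirit of De Loera & Onn (2006), with added mass proportional to the change in the line sums. Its rings are variants of the signed designs of Graver & Jurkat (1973). Passing from two-prover games to quadratic objectives over polytopes goes back to Feige & Lovász (1992) and Bellare & Rogaway (1995). The second-moment calculation in (7) is that of the leftover hash lemma (Impagliazzo et al., 1989).
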